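# Shortlisting Across the Gap: The Minimax Regret of Hybrid Bandits on Arbitrary Comparison Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

A hybrid bandit learner starts from an offline log that may differ from the online feedback in both format and distribution. When the log contains pairwise comparisons, the known upper and lower regret bounds can differ polynomially in the number of arms $K$. We determine the minimax regret up to universal constants. The result covers every mixture of offline rewards and Bradley–Terry comparisons, every comparison graph, every profile of per-arm bias bounds and every horizon, with either rewards or duels online. We assume bounded utilities, and the upper bound needs each compared pair to appear at least $40\ln K$ times. The rate is the value of a partition problem for the Gaussian free field of the log. It is attained by keeping the offline favourite of each cell and then discarding the log. For pairwise bias bounds we determine the minimax regret up to logarithmic factors, and show that noise and bias can amplify each other by a factor of $\log K/\log\log K$.

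## 1 Introduction

Logged data can reduce the cost of exploration in a multi-armed bandit. He et al. (2025) introduced a version of this problem in which the log is both biased and heterogeneous: offline rewards support online duels, or offline comparisons support online rewards.

Their results leave the value of such a log undetermined. For offline comparisons, their upper bound credits an arm only for direct comparisons with the best arm. Their lower bound credits it for every comparison in which it takes part. Neither accounts for how information travels through the comparison graph.

Suppose, for example, that $K$ arms lie on a path and each neighbouring pair was compared $T\ge K$ times without bias. At horizon $T$ their bounds are $\tilde O(\sqrt{KT})$ and $\Omega(\sqrt T)$. We will see that the answer is $K^{1/4}\sqrt T$. This leads to the general question:

*What is the best regret achievable from a given heterogeneous, biased log?*

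Our contributions are as follows.

**Problem Formulation**: We represent offline rewards and comparisons as edges of one electrical network. This includes both settings of He et al. (2025), as well as the mixed logs that they leave for future work.

**Algorithm Design**: HybShortlist partitions the arms using only the counts, bias bounds and horizon. It keeps the arm with the best offline estimate in each cell and runs a standard bandit algorithm on these arms.

**Theoretical Analysis**: For either type of online feedback, we prove that the minimax regret is of the order of the smaller of $T$ and

$$\min_{\text{partitions }\mathcal P}\Big\{T\max_{S\in\mathcal P}\big(w(S)+v(S)\big)+\sqrt{(|\mathcal P|-1)T}\Big\}.$$

Here $w(S)$ is the expected maximum of the network's Gaussian free field over the cell $S$, and $v(S)$ bounds the bias within $S$. No logarithmic factor is hidden. The main work is the lower bound, which shows that no adaptive use of the log improves on a fixed partition by more than a constant factor.

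**Pairwise Bias**: When the bias is bounded only for pairs of arms, we determine the minimax regret up to logarithmic factors, using an algorithm based on graph spanners.

## 2 Related Work

**Bandits with Offline Data** Shivaswamy and Joachims (2012) studied unbiased offline rewards. For rewards both offline and online, Cheung and Lyu (2024) and Sentenac et al. (2025) obtained minimax bounds that are tight up to logarithms. The former allow bias, which enters their minimax bound through its largest value. Agnihotri et al. (2024) treat offline preferences in a Bayesian model. The closest work is He et al. (2025). Besides the gap described above, their minimax bounds for online duels differ by up to $\sqrt{K\log T}$.

For linear bandits, Zhou et al. (2026) give spectral bounds under a Euclidean bias constraint. Chandak et al. (2026) give upper bounds in terms of Gaussian width, with regret lower bounds that match up to logarithms on the Euclidean ball in particular coverage regimes. Our lower bound applies to adaptive algorithms under every offline design.

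**Comparison Graphs and Gaussian Processes** The use of effective resistance and least squares on log-odds in Bradley–Terry estimation goes back to Hendrickx et al. (2019). See also Chen (2023) and Han et al. (2026). Ding et al. (2012) applied Talagrand's separated trees to the Gaussian free field to characterize cover times. We combine those trees with Foster's theorem and the classical second-moment method for testing.

Playing one representative per cell is familiar from continuum-armed bandits (Kleinberg, 2004). Section 5 uses the greedy spanner of Althöfer et al. (1993). The amplification found there is analogous to that in misspecified linear bandits (Lattimore et al., 2020).

## 3 Preliminaries

There are $K\ge2$ arms, with online utilities $\mu\in[0,1]^K$ and offline utilities $\theta\in[0,1]^K$. The learner knows bias bounds $V_i\ge|\mu_i-\theta_i|$. Let $\sigma$ be the logistic function.

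The log consists of independent observations with fixed counts. Arm $i$ has $N_i$ rewards, each 1-subgaussian with mean $\theta_i$. The pair $\{i,j\}$ has $N_{i,j}$ comparisons, each won by $i$ with probability $\sigma(\theta_i-\theta_j)$.

Let $\Delta_i=\max_j\mu_j-\mu_i$. The online phase has $T$ rounds and uses one of two feedback types.

- *Absolute feedback.* The learner selects an arm $i$, observes a 1-subgaussian reward with mean $\mu_i$, and pays $\Delta_i$.
- *Relative feedback.* The learner selects arms $i,j$, possibly equal, observes a duel won by $i$ with probability $\sigma(\mu_i-\mu_j)$, and pays $(\Delta_i+\Delta_j)/2$.

The regret is the expected total payment. We write $\mathrm{Reg}^*(T)$ for its minimax value given the counts and bias bounds. He et al. (2025) measure gaps by $\sigma(\Delta_i)-\frac12\in[\Delta_i/5,\Delta_i/4]$, which changes only constants.

The following assumption is used only for upper bounds.

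**Assumption 1.** *For every pair, $N_{i,j}=0$ or $N_{i,j}\ge40\ln K$.*

The *offline network* has vertices $\{0,1,\dots,K\}$. Its conductances are $c_{ij}=N_{i,j}$ between arms and $c_{i0}=\max\{N_i,1/K\}$ to the ground vertex $0$. The floor $1/K$ keeps the network connected. Define the energy, the effective resistance and the associated metric by

$$\mathcal E(h)=\sum_{u<v}c_{uv}(h_u-h_v)^2,\qquad R(i,j)=\max_{h\text{ nonconstant}}\frac{(h_i-h_j)^2}{\mathcal E(h)},\qquad d=\sqrt R .$$

The *Gaussian free field* is the centred Gaussian vector $g$ with $g_0=0$ and $\mathbb E(g_i-g_j)^2=R(i,j)$. For nonempty $S\subseteq[K]$, let

$$w(S)=\mathbb E\max_{i\in S}g_i,\qquad v(S)=\max_{i\ne j\in S}(V_i+V_j).$$

Both are zero for singletons. We call $w(S)$ the *width* of $S$. Minimizing over partitions $\mathcal P$ of $[K]$, define

$$\Phi(T)=\min_{\mathcal P}\Big\{T\max_{S\in\mathcal P}\big(w(S)+v(S)\big)+\sqrt{(|\mathcal P|-1)T}\Big\}.\tag{1}$$

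Write $B(x,r)=\{i\in[K]:d(i,x)\le r\}$. A set is *$r$-separated* if its pairwise distances are at least $r$. The letters $c,C$ and the symbol $\asymp$ refer to positive universal constants.

### 3.1 Alternative Setting: Pairwise Bias Bounds

The learner may instead know only that

$$|(\mu_i-\mu_j)-(\theta_i-\theta_j)|\le V_{i,j}\quad\text{for all }i,j.\tag{2}$$

By passing to shortest paths, we may assume that $V$ is a pseudometric. He et al. (2025) bound the shift in winning probabilities by numbers $V'_{i,j}$. Their class of instances lies between the classes (2) for $V=4V'$ and $V=6V'$, so Theorem 3(a,b) below applies to it as well.

## 4 Hybrid Bandits with Per-Arm Bias Bounds

### 4.1 Algorithm

Set $\theta_0=0$. For each edge $e=(i,j)$ of the network we form an estimate $\hat x_e$ of $\theta_i-\theta_j$.

For an edge $(i,0)$ we use the sample mean of arm $i$, or $1/2$ if $N_i=0$. For a comparison edge we need a very small bias, because biases add along paths. We use a classical harmonic-number correction to the empirical log-odds. Suppose $i$ wins $W$ of $N$ comparisons. Clip $W$ to $[\lfloor N/8\rfloor,\,N-\lfloor N/8\rfloor]$, call the result $W'$, and set

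$$\hat x_e=\mathsf H_{W'}-\mathsf H_{N-W'},\qquad \mathsf H_n=\sum_{k=1}^n\frac1k.$$

The offline estimator is

$$\hat\theta=\arg\min_{h:\,h_0=0}\ \sum_{e=(i,j)}c_e\,(h_i-h_j-\hat x_e)^2.\tag{3}$$

---

**Algorithm 1** HybShortlist

1. Choose a partition $\mathcal P$ attaining (1).
2. From each cell $S\in\mathcal P$, shortlist one arm in $\arg\max_{i\in S}\hat\theta_i$.
3. If the shortlist has one arm, always play it. Otherwise run MOSS (absolute feedback) or Versatile-DB (relative feedback) on the shortlist, without the log.

---

### 4.2 Theoretical Results

Both theorems hold for either type of online feedback.

**Theorem 1** (Regret Upper Bound). *Under Assumption 1, HybShortlist has regret at most $C\min\{T,\Phi(T)\}$.*

**Theorem 2** (Regret Lower Bound). *For all counts, all bias bounds and all $T\ge1$,*

$$\mathrm{Reg}^*(T)\ge c\min\{T,\Phi(T)\}.$$

*Hence $\mathrm{Reg}^*(T)\asymp\min\{T,\Phi(T)\}$ under Assumption 1.*

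The proofs are in Appendices A and B.

**Remark 1** (Heterogeneity). Remark 4 of He et al. (2025) asks whether heterogeneous data are less informative or harder to use than homogeneous data. In the minimax sense they are not: under Assumption 1, a given log yields the same rate whether the online feedback is absolute or relative.

**Remark 2** (Why a partition suffices). We show that if no partition into $O(q)$ narrow cells exists, then a better arm can be hidden from the log in any of $q$ disjoint regions. Foster's theorem supplies disjointly supported perturbations of small energy. Talagrand's trees let us stack them across scales without a logarithmic loss. The learner must then search the $q$ regions online.

**Remark 3** (Horizon and choice of partition). Since $\Phi(T)/\sqrt T$ is nondecreasing, restarting on epochs of doubling length gives Theorem 1 without knowledge of $T$. A search over all partitions is also unnecessary. By Appendix B.5, it suffices to consider the one-cell partition and one explicit partition for each dyadic accuracy $\varepsilon$.

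**Corollary 1.** *Let Assumption 1 hold and let all $V_i=0$.*

*(a) Suppose the log has $M\ge K$ observations, spread evenly as rewards over the arms, as comparisons over all pairs, or as comparisons over the edges of a regular expander with a fixed spectral gap. In all three cases,*

$$\mathrm{Reg}^*(T)\asymp T\min\Big\{1,\sqrt{\tfrac KM\ln\big(1+\tfrac{KM}{M+KT}\big)}\Big\}.$$

*(b) Suppose the log has $n\ge K$ comparisons on each edge of a path. Then*

$$\mathrm{Reg}^*(T)\asymp\min\big\{T\sqrt{K/n},\ \ T^{3/4}(K/n)^{1/4},\ \ \sqrt{KT}\big\}.$$

The proof is in Appendix C. Taking $n=T$ in (b) gives the example in the introduction. There, both instance-independent bounds of He et al. (2025, Theorems 6 and 7) are off by a factor of order at least $K^{1/4}$.

## 5 Hybrid Bandits with Pairwise Bias Bounds

Under (2), the noise and the bias have separate geometries. Let $\Phi_{\rm noise}(T)$ be (1) with cell cost $w(S)$. Let $\Phi_{\rm bias}(T)$ be (1) with cell cost $\max_{i,j\in S}V_{i,j}$. Put $\Psi=\Phi_{\rm noise}+\Phi_{\rm bias}$.

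Let $\mathcal P$ and $\mathcal Q$ attain the two minima. Form a bipartite multigraph on their $m=|\mathcal P|+|\mathcal Q|$ cells, in which each arm is an edge joining its two cells. Set $s=2\lceil\log_2m\rceil+1$ and $\lambda=\ln(KT)$.

---

**Algorithm 2** HybSpanner

If $m=2$, always play $\arg\max_i\hat\theta_i$. Otherwise make all arms active and run phases $t=0,1,\dots$ until time $T$.

1. Scan the active arms. Keep an arm if its endpoints are not yet joined by a path of at most $s$ kept arms.
2. Spend $\lceil Cs^24^t\lambda\rceil$ rounds on each kept arm $k$ to obtain an estimate $\hat\mu_k$. With absolute feedback, use the sample mean. With relative feedback, duel $k$ against one fixed active arm and use the empirical log-odds, clipped to $[-1,1]$.
3. For each active arm $i$, take a path $i_1,\dots,i_l$ of at most $s$ kept arms joining its endpoints. Set
$$\tilde\mu_i=\hat\theta_i+\sum_{k=1}^l(-1)^{k+1}\big(\hat\mu_{i_k}-\hat\theta_{i_k}\big).$$
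4. Deactivate every arm whose $\tilde\mu_i$ is more than $2\gamma_t$ below the largest, where $\gamma_t=2^{-t}+(s+1)\eta$ and $\eta=C\sqrt\lambda\,\Psi(T)/T$.

---

**Theorem 3.** *In the setting (2), with either type of online feedback:*

*(a) $\mathrm{Reg}^*(T)\ge c\min\{T,\Psi(T)\}$.*

*(b) Under Assumption 1, HybSpanner has regret at most $C\ln K\sqrt{\ln(KT)}\;\Psi(T)$.*

*(c) For infinitely many $K$, there are counts satisfying Assumption 1, bias bounds and a horizon such that*

$$\mathrm{Reg}^*(T)\ge \frac T{12}\ge c\,\frac{\ln K}{\ln\ln K}\,\Psi(T).$$

The proof is in Appendix D.

**Remark 4.** A single partition no longer suffices in this setting. Arrange the arms in a $\sqrt K\times\sqrt K$ array, with very many comparisons within rows and no other data. Let $V_{i,j}=0$ within columns and $V_{i,j}=2$ otherwise. Every cell with two arms has width or bias at least a constant, so the analogue of (1) gives only $\min\{T,\sqrt{KT}\}$. Theorem 3 gives $\tilde O(K^{1/4}\sqrt T)$.

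## 6 Conclusion

With per-arm bias bounds, the minimax value of a heterogeneous log is determined by how well its Gaussian free field can be cut into few narrow cells. Two gaps remain. We do not know whether Assumption 1 can be removed from the upper bounds. With pairwise bias bounds, the exact logarithmic factor is open. Our results concern worst-case regret, and do not replace instance-dependent guarantees.

## A Proof of Theorem 1

The published results that we use are stated in Appendix E.

### A.1 Subgaussian Increments

**Lemma 1.** *Under Assumption 1, the error $\xi=\hat\theta-\theta$ satisfies*

$$\Pr(|\xi_i-\xi_j|\ge u)\le2\exp\big(-cu^2/R(i,j)\big)\quad\text{for all }i\ne j,\ u>0.$$

*Proof.* Let $\beta_e$ be the bias of $\hat x_e$. We first show that $\hat x_e-\mathbb E\hat x_e$ is subgaussian with variance proxy $64/c_e$, and that $\sum_ec_e\beta_e^2\le C$.

For ground edges the first claim is immediate. Those with $N_i\ge1$ are unbiased, and the others contribute at most $1/4$ to the sum.

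Now take a comparison edge. Here $W\sim\mathrm{Bin}(N,p)$ with $p\in[\frac14,\frac34]$. Put $F(k)=\mathsf H_k-\mathsf H_{N-k}$. Inside the clipping interval,

$$F(k+1)-F(k)=\tfrac1{k+1}+\tfrac1{N-k}\le \tfrac{16}N.$$

The bounded differences inequality therefore gives variance proxy $64/N$.

From $\mathsf H_W=\int_0^1\frac{1-z^W}{1-z}\,dz$ we obtain $\mathbb E\,\mathsf H_W=\sum_{k\le N}\big(1-(1-p)^k\big)/k$. Hence

$$\mathbb EF(W)=\ln\frac p{1-p}-\sum_{k>N}\frac{p^k-(1-p)^k}{k}.$$

By Hoeffding's inequality, clipping occurs with probability at most $2e^{-N/32}$, and it changes $F$ by at most $N$. Thus $|\beta_e|\le4Ne^{-N/32}$, which gives $N\beta_e^2\le Ce^{-N/20}\le C/K^2$. Summing over pairs proves the second claim.

Let $f$ be the unit current from $i$ to $j$. By Lemma 7(a), $\xi_i-\xi_j$ is the sum of the independent edge errors with weights $f_e$. Its centred part has variance proxy $64\sum_ef_e^2/c_e=64R(i,j)$. By Cauchy–Schwarz, its mean has absolute value at most $\big(R(i,j)\sum_ec_e\beta_e^2\big)^{1/2}\le C\,d(i,j)$. The tail bound follows. ∎

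### A.2 Completing the Proof

Let $i^*$ be an optimal arm, $S$ its cell, and $\hat\imath$ the arm shortlisted from $S$. Since $\hat\theta_{\hat\imath}\ge\hat\theta_{i^*}$,

$$\Delta_{\hat\imath}\le v(S)+\max_{i,j\in S}|\xi_i-\xi_j|.$$

Lemmas 1 and 8(a) give $\mathbb E\Delta_{\hat\imath}\le v(S)+Cw(S)$.

Condition on the log. The regret relative to the best shortlisted arm is zero if $|\mathcal P|=1$. Otherwise it is at most $C\sqrt{(|\mathcal P|-1)T}$ by Lemma 9. Adding the two parts gives $C\Phi(T)$. The regret is also at most $T$. ∎

## B Proof of Theorem 2

All rewards in this appendix are Gaussian with variance one. Let $P_\theta$ be the law of the log. Shifting the mean of a reward, or the log-odds of a comparison, by $x$ costs at most $x^2/2$ in KL divergence.

### B.1 Needles

**Definition 1.** *A needle of height $\delta$ in $U\subseteq[K]$ is a random admissible instance $(\theta,\mu)$ such that:*

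- *$\mu=\frac12+H$, where $H\ge0$, $\max H=\delta$, and $H$ vanishes outside $U$;*
- *$\mathrm{TV}(\mathbb E P_\theta,P_{1/2})\le\frac18$, where $P_{1/2}$ corresponds to $\theta\equiv\frac12$.*

**Lemma 2.** *If $q\ge16$ disjoint sets each carry a needle of height $\delta$, and $T\delta^2\le q/128$, then $\mathrm{Reg}^*(T)\ge T\delta/4$.*

*Proof.* Fix an algorithm. Let $T_a$ count the rounds that select an arm from the $a$-th set, so that $\sum_aT_a\le2T$. Under $\theta=\mu\equiv\frac12$, some $a$ has $\mathbb ET_a\le2T/q$. Let $n=\lceil8T/q\rceil$. Under this instance the event $A=\{T_a\ge n\}$ has probability at most $\frac14$.

Now draw the log from the $a$-th needle, but keep the online utilities equal to $\frac12$. This raises $\Pr(A)$ by at most $\frac18$.

Finally, draw the online feedback from the needle as well. The event $A$ is determined before the feedback of the $n$-th counted round is seen. Conditionally on the instance, the histories stopped at that point have KL divergence at most $(n-1)\delta^2/2\le\frac1{32}$. By Pinsker's inequality, $\Pr(A)$ rises by at most another $\frac18$.

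So with probability at least $\frac12$ under the needle, $T_a<8T/q\le T/2$. Each of the remaining rounds costs $\delta$. ∎

### B.2 Disjoint Perturbations

**Lemma 3.** *Let $x_1,\dots,x_n$ be $r$-separated arms, with $n\ge2$. For at least $n/2$ indices $a$ there are functions $\psi_a:\{0,\dots,K\}\to[0,1]$ with disjoint supports such that*

$$\psi_a(0)=0,\qquad\psi_a=1\text{ on }B(x_a,r/8),\qquad\mathcal E(\psi_a)\le64/r^2.$$

*Proof.* Let $\phi_a$ be the harmonic extension of the indicator of $x_a$ from $\{x_1,\dots,x_n\}$. Then $\phi_a\ge0$ and $\sum_a\phi_a=1$.

Let $c'$ be the conductances of the reduced network on these $n$ vertices (Lemma 7(b)). Then $\mathcal E(\phi_a)=\sum_{b\ne a}c'_{ab}$, and Foster's theorem gives

$$\sum_a\mathcal E(\phi_a)\le\frac2{r^2}\sum_{a<b}c'_{ab}R(x_a,x_b)=\frac{2(n-1)}{r^2}.$$

Hence at least $n/2+1$ indices satisfy $\mathcal E(\phi_a)\le4/r^2$. For such an index and $y\in B(x_a,r/8)$,

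$$1-\phi_a(y)\le d(x_a,y)\sqrt{\mathcal E(\phi_a)}\le\tfrac14.$$

Set $\psi_a=\min\{1,(4\phi_a-2)_+\}$. It equals $1$ on the ball and has energy at most $16\,\mathcal E(\phi_a)$. The supports $\{\phi_a>\frac12\}$ are disjoint. Discard the one index, if any, whose support contains $0$. ∎

**Lemma 4.** *Let $\psi_1,\dots,\psi_k\ge0$ have disjoint supports and vanish at $0$, and let $\alpha\ge0$. Suppose that $\theta$ and all $\theta+\alpha\psi_l$ lie in $[0,1]^K$, and that $\alpha^2\mathcal E(\psi_l)\le b$ for all $l$. Then*

$$\mathrm{TV}\Big(\frac1k\sum_lP_{\theta+\alpha\psi_l},\,P_\theta\Big)\le\frac12\sqrt{\frac{e^b-1}k}.$$

*Proof.* Let $\Lambda_l=dP_{\theta+\alpha\psi_l}/dP_\theta$. The expectation $\mathbb E_\theta[\Lambda_l\Lambda_{l'}]$ is a product of nonnegative factors, one per observation. A reward of arm $i$ contributes $\exp(\alpha^2\psi_l(i)\psi_{l'}(i))$. A comparison whose winning probabilities under the three laws are $p,p_l,p_{l'}$ contributes

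$$1+\frac{(p_l-p)(p_{l'}-p)}{p(1-p)}.$$

If $l\ne l'$, disjointness and nonnegativity give $(\psi_l(i)-\psi_l(j))(\psi_{l'}(i)-\psi_{l'}(j))\le0$. Since $\sigma$ is increasing, every factor is then at most $1$.

If $l=l'$, the bounds $\sigma'\le\frac14$ and $p(1-p)\ge\frac3{16}$ show that the product is at most $\exp(\alpha^2\mathcal E(\psi_l))\le e^b$.

Thus the $\chi^2$-divergence of the mixture from $P_\theta$ is at most $(e^b-1)/k$. Finally, $\mathrm{TV}\le\frac12\sqrt{\chi^2}$. ∎

### B.3 Two Configurations That Yield Needles

Fix $\varepsilon\in(0,1]$ and an integer $q\ge1$. Put $m=2q$ and $\delta=\varepsilon/64$, and let $L$ be the constant of Lemma 8(b). Consider two conditions.

- **(I) Many separated arms.** For some $r>0$, there is an $r$-separated set of at least $me^{\varepsilon^2/r^2}$ arms.
- **(II) Separated wide balls.** For some $r\le\varepsilon$, there is an $r$-separated set of $m$ arms $x$, each with $w(B(x,r/8))\ge2L\varepsilon$.

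**Lemma 5.** *If (I) or (II) holds, then $q$ disjoint sets carry needles of height $\delta$ with $\theta=\mu$.*

*Proof.* **Case (I).** Put $u=\varepsilon^2/r^2$. Lemma 3 gives at least $qe^u$ functions. Form $q$ disjoint groups of $k=\lfloor e^u\rfloor$ functions each. For a given group, let $H=\delta\psi$ with $\psi$ uniform in the group. Lemma 4 applies with $b=u/64$. By convexity, $e^{u/64}-1\le(e^u-1)/64\le k/64$. The total variation is therefore at most $\frac1{16}$.

**Case (II).** Lemma 3 gives $q$ functions with disjoint supports, each equal to $1$ on a wide ball. Fix one of them, $\bar\psi$. We build a needle in its support.

By Lemma 8(b), its ball contains a tree of value at least $2\varepsilon$. An internal node $D$ at depth $t\ge0$ satisfies

$$s_D\le\operatorname{diam}D\le8^{-t}r/4.$$

At each internal node $D$, pick one point from each child and apply Lemma 3 at scale $s_D$. Replace each resulting function by its minimum with $\bar\psi$. At least $n_D/2$ children, which we call *available*, now have a function equal to $1$ on that child. These functions have disjoint supports inside the support of $\bar\psi$. Their energies are at most $128/s_D^2$, because $\mathcal E(\min\{f,h\})\le\mathcal E(f)+\mathcal E(h)$. Define

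$$b_D=\big(\ln n_D-\ln(128\cdot4^t)\big)_+,\qquad\alpha_D=s_D\sqrt{b_D/128}.$$

Along every branch,

$$\sum_D\alpha_D\ge\frac1{12}\Big(2\varepsilon-\frac\varepsilon4\sum_{t\ge0}8^{-t}\sqrt{\ln(128\cdot4^t)}\Big)\ge\frac\varepsilon{12}\ge\delta.$$

Start at the root with $H=0$. At node $D$, move to a uniformly random available child and add $\alpha$ times its function to $H$. Here $\alpha$ is the smaller of $\alpha_D$ and $\delta$ minus the sum of the earlier coefficients. The coefficients sum to $\delta$, and every function used equals $1$ at the final leaf. So $\max H=\delta$.

Condition on the first $t$ moves. The next coefficient is then fixed. By Lemma 4, the next move changes the law of the log under $\theta=\frac12+H$ by at most

$$\frac12\sqrt{\frac{e^{b_D}-1}{n_D/2}}\le\frac{2^{-t}}{16}$$

in total variation. Averaging over the earlier moves and summing over $t$ gives at most $\frac18$. ∎

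### B.4 The Partition Lemma

**Lemma 6.** *If neither (I) nor (II) holds, then $[K]$ has a partition into at most $9m$ cells, each of width at most $C\varepsilon$.*

*Proof.* **Step 1: nets.** Let $r_t=2^{-t}\varepsilon$. Put $A_0=[K]$ and

$$A_t=\{x:w(B(x,r_t/8))\ge2L\varepsilon\}\quad(t\ge1).$$

These sets decrease and are eventually empty. Let $Z_t$ be a maximal $r_t$-separated subset of $A_t$. Let $Y_t$ be a maximal $(r_t/16)$-separated subset of $A_t\setminus A_{t+1}$. With $M_t=\exp(256\cdot4^t)$, the failure of (I) and (II) gives

$$|Z_0|\le3m,\qquad|Z_t|\le m\ \ (t\ge1),\qquad|Y_t|\le mM_t.$$

The balls $B_y=B(y,r_t/16)$, for $y\in Y_t$ and $t\ge0$, cover $[K]$. Each has width less than $2L\varepsilon$, since $y\notin A_{t+1}$.

**Step 2: a weighted forest.** Treat the elements of all the nets as distinct nodes. For $t\ge1$, give each node of $Z_t$ a parent in $Z_{t-1}$ within distance $r_{t-1}$. Give each node of $Y_t$ a parent in $Z_t$ within distance $r_t$. Assign weight $2^{-t}$ to the nodes of $Z_t$, and $2^{-t}/M_t$ to those of $Y_t$. The total weight is at most $6m$.

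List each tree of this forest in preorder. Cut each list into consecutive blocks, closing a block as soon as its weight reaches $1$. There are at most $6m+|Z_0|\le9m$ blocks, each of weight less than $2$.

For each block, let $S$ be the union of the balls $B_y$ over its $Y$-nodes. These sets cover $[K]$, and width is monotone under inclusion. It therefore suffices to bound $w(S)$ for each nonempty $S$.

**Step 3: width of a block.** Let $z_0$ be the root of the block's tree. Write $\pi(y)$ for the parent of $y$, and put $X_y=\max_{i\in B_y}(g_i-g_{\pi(y)})$. With $y$ ranging over the $Y$-nodes of the block,

$$w(S)\le\mathbb E\max_y(g_{\pi(y)}-g_{z_0})+\mathbb E\max_yX_y.$$

In preorder every subtree is an interval. So an ancestor of a node in the block either lies in the block or is an ancestor of the block's first node. Hence at most $2^{t+1}+1\le2^{t+2}$ such ancestors lie in $Z_t$. Telescoping along parents and using Lemma 8(c), the first term is at most

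$$\sum_{t\ge1}r_{t-1}\sqrt{2\ln2^{t+3}}\le C\varepsilon.$$

For $y\in Y_t$, the variable $X_y$ has mean $w(B_y)<2L\varepsilon$. It is a maximum of centred Gaussians with standard deviation at most $2r_t$. The block has at most $2^{t+1}M_t$ nodes of $Y_t$. By Lemma 8(c), for $u\ge80$,

$$\Pr\Big(\max_yX_y\ge(2L+u)\varepsilon\Big)\le\sum_{t\ge0}2^{t+1}e^{4^t(256-u^2/8)}\le e^{-u^2/16}.$$

Integrating shows that the second term is also at most $C\varepsilon$. ∎

### B.5 Completing the Proof

It suffices to prove the following implication for every $\varepsilon\in(0,1]$:

$$\mathrm{Reg}^*(T)<T\varepsilon/256\ \Longrightarrow\ \Phi(T)\le CT\varepsilon.\tag{4}$$

Indeed, either $\mathrm{Reg}^*(T)\ge T/256$, or we can let $\varepsilon$ decrease to $256\,\mathrm{Reg}^*(T)/T$.

Assume the left side of (4). Take $q=\max\{16,\lceil T\varepsilon^2\rceil\}$ and $\delta=\varepsilon/64$. By Lemma 2, no $q$ disjoint sets carry needles of height $\delta$. By Lemma 5, (I) and (II) both fail.

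Moreover, fewer than $q$ arms have $V_i\ge\delta$, since each such arm carries the needle $\theta\equiv\frac12$, $H=\delta\mathbf 1_{\{i\}}$. Take the partition of Lemma 6 and split these arms off as singletons. This gives at most $19q$ cells, each with $w+v\le C\varepsilon$.

**Case 1: $T\varepsilon^2\ge1$.** Then $q\le16T\varepsilon^2$, and this partition proves (4).

**Case 2: $T\varepsilon^2<1$.** We use a two-point argument. Let $h:[K]\to[-1,1]$ satisfy $\max h-\min h=1$, and put $\mu^\pm=\frac12\pm\frac\varepsilon4h$. For every arm, its gaps under $\mu^+$ and $\mu^-$ sum to $\varepsilon/4$. The online feedback contributes at most $T\varepsilon^2/8\le\frac18$ to the KL divergence.

Suppose there are admissible $\theta^\pm$ with $\mathrm{KL}(P_{\theta^+},P_{\theta^-})\le\frac18$. Then the total variation between the two histories is below $\frac12$, so the two regrets sum to at least $T\varepsilon/8$. This contradicts our assumption. We apply this observation twice.

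- If $V_i>\varepsilon$, take $h=\mathbf 1_{\{i\}}$ and $\theta^\pm\equiv\frac12$.
- If $d(i,j)>\varepsilon$, take $h$ harmonic off $\{i,j\}$ with $h_i-h_j=1$ and $h_0=0$, and put $\theta^\pm=\mu^\pm$. The maximum principle gives the required range. The offline divergence is at most $\varepsilon^2\mathcal E(h)/8=\varepsilon^2/(8R(i,j))<\frac18$.

Hence all $V_i\le\varepsilon$ and $\operatorname{diam}[K]\le\varepsilon$. Since $q=16$, the set $[K]$ is a union of at most $304$ cells of width at most $C\varepsilon$. Therefore

$$w([K])\le\sum_S\mathbb E\max_{i\in S}|g_i-g_1|\le\sum_S\big(2w(S)+\varepsilon\big)\le C\varepsilon.$$

The one-cell partition proves (4). ∎

## C Proof of Corollary 1

The edges of conductance $1/K$ add at most $1$ to the energy of a function with range $1$. They therefore raise $1/R$ by at most $1$, and change bounded resistances by at most a constant factor.

**(a)** In all three designs, $R(i,j)\asymp\tau^2:=K/M$ for all $i\ne j$. So $w(S)\asymp\tau\sqrt{\ln|S|}$, and

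$$\Phi(T)\asymp\min_{1\le m\le K}\Big\{T\tau\sqrt{\ln\lceil K/m\rceil}+\sqrt{(m-1)T}\Big\}.$$

Put $u=1+T\tau^2$ and $\ell=K/u$.

If $\ell\ge16$, the choice $m=\lfloor u\rfloor$ gives $O(T\tau\sqrt{\ln\ell})$. The first term has at least this order when $m\le u\sqrt\ell$, and the second term does otherwise.

If $\ell<16$, the minimum has order $\min\{T\tau,\sqrt{KT}\}\asymp T\tau\sqrt\ell$. It is attained by $m=K$ when $T\tau^2\ge1$, and by $m=1$ otherwise.

In both cases $\Phi(T)\asymp T\tau\sqrt{\ln(1+\ell)}$.

**(b)** Here $R(i,j)\asymp|i-j|/n$. Comparison with a Gaussian random walk gives $w(S)\asymp\sqrt{(\max S-\min S)/n}$. For $m<K$ cells, the best maximum width is therefore of order $\sqrt{K/(mn)}$. The three terms come from $m=1$, $m\asymp\sqrt{TK/n}$ and $m=K$. ∎

## D Proof of Theorem 3

### D.1 Lower Bound

Unbiased instances satisfy (2), so Theorem 2 gives $\mathrm{Reg}^*(T)\ge c\min\{T,\Phi_{\rm noise}(T)\}$. It remains to prove (4) for $\Phi_{\rm bias}$. Take $q$ and $\delta$ as in Appendix B.5.

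Suppose $q$ arms $x_a$ had pairwise $V$-distances at least $2\delta$. Then $\theta\equiv\frac12$ and $H_i=(\delta-V_{x_a,i})_+$ would define needles in $q$ disjoint sets, contradicting Lemma 2. So a maximal such set gives a partition into fewer than $q$ cells, each of $V$-diameter at most $4\delta$. This settles the case $T\varepsilon^2\ge1$.

If $T\varepsilon^2<1$ and some $V_{i,j}>\varepsilon$, the two-point argument with $h_k=(1-V_{i,k}/\varepsilon)_+$ and $\theta^\pm\equiv\frac12$ gives a contradiction. So in this case the one-cell partition suffices. ∎

### D.2 Upper Bound

Put $\varepsilon=\Psi(T)/T$. If $m=2$, the argument of Appendix A.2 gives regret at most $CT\varepsilon$. Otherwise $T\varepsilon^2\ge1$ and $m\le2+T\varepsilon^2\le3T\varepsilon^2$.

**Additive structure.** Within a cell of $\mathcal P$ we have $d(i,j)=\sqrt{2\pi}\,w(\{i,j\})\le\sqrt{2\pi}\,\varepsilon$. By Lemma 1 and a union bound, with probability at least $1-1/T$ the error $\xi$ varies by at most $C\varepsilon\sqrt\lambda$ on every such cell. Also $\mu-\theta$ varies by at most $\varepsilon$ on every cell of $\mathcal Q$. So there are numbers $x,y$ indexed by cells such that

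$$\big|\mu_i-\hat\theta_i-x_{\mathcal P(i)}-y_{\mathcal Q(i)}\big|\le\eta\quad\text{for all }i.\tag{5}$$

**Number of kept arms.** The kept arms form a simple graph with no cycle of length at most $s+1$. In a subgraph of minimum degree three, a ball of radius $\lceil\log_2m\rceil$ would be a tree with more than $m$ vertices. So no such subgraph exists, and at most $2m$ arms are kept.

**Accuracy.** With probability at least $1-1/T$, every completed estimate $\hat\mu_k$ in phase $t$ is within $2^{-t}/s$ of $\mu_k-\kappa_t$. Here $\kappa_t$ is zero for absolute feedback, and is the utility of the fixed opponent for relative feedback.

The path used for arm $i$ has odd length, because the graph is bipartite. The alternating sum of $x+y-\kappa_t$ along it therefore telescopes to $x_{\mathcal P(i)}+y_{\mathcal Q(i)}-\kappa_t$. By (5), $|\tilde\mu_i-(\mu_i-\kappa_t)|\le\gamma_t$. Hence an optimal arm is never deactivated, and every survivor of phase $t$ has gap at most $4\gamma_t$.

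**Regret.** Phase $t$ lasts $n_t\le Cms^24^t\lambda$ rounds, and $\sum_tn_t\le T$. Splitting the sum at $2^{-t}=s\sqrt{m\lambda/T}$ gives

$$\sum_tn_t2^{-t}\le Cs\sqrt{m\lambda T}.$$

The failure events contribute at most $2\le2T\varepsilon$. So the regret is at most

$$Cs\sqrt{m\lambda T}+4(s+1)\eta T+2\le Cs\sqrt\lambda\,T\varepsilon.$$

Finally, $s\le C\ln K$ because $m\le2K$. ∎

### D.3 Amplification

Let $k$ be large. By Erdős and Sachs (1963) and a bipartite double cover, there is a $k^2$-regular bipartite graph $G$ with girth at least $k$ and $K\le k^{Ck}$ edges. In particular $k\ge c\ln K/\ln\ln K$. The arms are the edges of $G$.

The log compares only arms that share a left endpoint. It does so often enough that Assumption 1 holds and each such group has width at most $1/k$. Let $V_{i,j}=1/k$ for arms that share a right endpoint, and $V_{i,j}=2$ otherwise. Each side of $G$ has $K/k^2$ vertices. So for $T=\lfloor K/32\rfloor$ we have $\Psi(T)\le CT/k$.

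Fix an arm $e=(a,b)$, where $a$ is the left endpoint. Put

$$\delta=\frac{k-1}{2k},\qquad f(u)=\frac{\min\{\operatorname{dist}_{G-e}(a,u),\,k-1\}}{2k}.$$

Then $f(a)=0$, and the girth bound gives $f(b)=\delta$. Define

$$\theta_i=\tfrac12-f(\mathrm{left}(i)),\qquad\mu=\tfrac12+\delta\mathbf 1_{\{e\}}.$$

For every arm $i$, including $e$, the difference $\mu_i-\theta_i$ is within $1/(2k)$ of $f(\mathrm{right}(i))$. So (2) holds. Compared arms have equal offline utilities, so $P_\theta=P_{1/2}$.

Thus each of the $K$ singletons carries a needle of height $\delta\in[\frac13,\frac12]$. Lemma 2 gives $\mathrm{Reg}^*(T)\ge T/12\ge ck\,\Psi(T)$. ∎

## E Useful Lemmas

**Lemma 7** (Electrical networks; see Lyons and Peres, 2016, Chapters 2 and 4). *Consider a finite connected network.*

*(a) The unit current $f$ from $i$ to $j$ satisfies $\sum_ef_e^2/c_e=R(i,j)$, and $\sum_{e=(u,v)}f_e(h_u-h_v)=h_i-h_j$ for every $h$. Since $(f_e/c_e)_e$ is a gradient, the normal equations of (3) give $\hat\theta_i-\hat\theta_j=\sum_ef_e\hat x_e$.*

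*(b) For a vertex set $X$, the energy of the harmonic extension of a function on $X$ equals the energy of that function in a connected network on $X$. This reduced network preserves the effective resistances between vertices of $X$.*

*(c) (Foster's theorem.) If the network has $n$ vertices, then $\sum_{u<v}c_{uv}R(u,v)=n-1$.*

For the next lemma, a *tree* is a finite rooted tree whose nodes are nonempty sets of arms and whose leaves are singletons. Each internal node $D$ has a scale $s_D>0$ and $n_D\ge2$ children. The children are subsets of $D$ with diameter at most $s_D/8$ and mutual distances at least $s_D$. The *value* of the tree is the minimum, over root-to-leaf branches, of $\sum_Ds_D\sqrt{\ln n_D}$.

**Lemma 8** (Gaussian processes; see Talagrand, 2014, Chapter 2 and Section 6.1).

*(a) If $\xi$ satisfies the tail bound of Lemma 1, then $\mathbb E\max_{i,j\in S}|\xi_i-\xi_j|\le Cw(S)$.*

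*(b) There is a universal constant $L$ such that every nonempty $S$ contains a tree of value at least $w(S)/L$.*

*(c) Let $X_1,\dots,X_n$ be jointly Gaussian and centred, with variances at most $\rho^2$. Then $\mathbb E\max_i|X_i|\le\rho\sqrt{2\ln(2n)}$, and $\Pr(\max_iX_i\ge\mathbb E\max_iX_i+u)\le e^{-u^2/(2\rho^2)}$.*

Part (b) is the separated-tree form of the majorizing measure theorem. To obtain our normalization, let $F(S)$ be the largest value of a tree in $S$. This increasing functional satisfies Talagrand's growth condition by construction. His partitioning theorem gives $w(S)\le C(F(S)+\operatorname{diam}S)$, and a two-leaf tree gives $F(S)\ge\sqrt{\ln2}\,\operatorname{diam}S$.

**Lemma 9** (Online subroutines). *On $m\ge2$ arms with utilities in $[0,1]$, MOSS has regret at most $C\sqrt{mT}$ under absolute feedback (Lattimore and Szepesvári, 2020, Theorem 9.1). Versatile-DB has regret at most $C\sqrt{mT}$ under relative feedback (Saha and Gaillard, 2022).*
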